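# Optimal and parameter-free gradient minimization for nonconvex problems in ℓp geometry and under Hölder curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of finding a point with gradient norm at most $\varepsilon$ when the objective has bounded upper and lower curvature. Curvature is measured in an $\ell_p$ or Schatten-$p$ norm, $1<p<\infty$, and each bound may have its own Hölder exponent. Write $\Delta$ for the initial gap and $L,l$ for the two curvature constants. Our results include the following:

a) For Lipschitz gradients and $q=\max\{2,p\}$, the complexity is $\Theta\big((L\Delta/\varepsilon^2)^{q/(q+2)}+L^{q/(q+2)}l^{2/(q+2)}\Delta/\varepsilon^2\big)$.

b) For weakly convex functions with $\nu$-Hölder gradient in Euclidean space, the optimal exponent of $1/\varepsilon$ is $4(1+\nu)/(1+3\nu)$.

c) One deterministic method attains all these bounds without knowing the constants, the Hölder exponents or the gap.

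The lower bounds hold for all randomized algorithms with a local oracle, and no logarithmic factor separates them from the upper bounds. In the Euclidean Lipschitz case, we recover the parameter-free nonconvex theorem of Lan, Ouyang and Zhang and remove its remaining logarithm.

## 1 Introduction

We study the problem
$$f^*=\inf_{x\in\mathbb R^n}f(x)>-\infty,$$
where $\mathbb R^n$ carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Given $x_0$ and $\varepsilon>0$, the task is to find $\hat x$ with $\|\nabla f(\hat x)\|_*\le\varepsilon$. Put $\Delta=f(x_0)-f^*$ and
$$\mathcal R_f(x,h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle .$$
We assume that, for some $L>0$, $l\ge0$ and $\nu,\rho\in(0,1]$,
$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^\nu\qquad\forall x,y,\tag{1.1}$$
$$\mathcal R_f(x,h)\ge-\frac{l}{1+\rho}\|h\|^{1+\rho}\qquad\forall x,h.\tag{1.2}$$
Thus $l=0$ means convexity, and (1.1) always implies (1.2) with $(l,\rho)=(L,\nu)$. We ask how many gradients the task requires, and whether this number can be attained when $L,\nu,l,\rho,\Delta$ are unknown.

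Most is known for the Euclidean norm with $\nu=\rho=1$. For convex $f$, the optimal count is $O(\sqrt{LD/\varepsilon})$, where $D$ is the distance from $x_0$ to the solution set [2, 3]. Lan, Ouyang and Zhang [1] attained it without problem parameters by accumulative regularization. For nonconvex $f$, their parameter-free method uses
$$O\left(\frac{\sqrt{Ll}\,\Delta}{\varepsilon^2}+\frac{\sqrt{L\Delta}}{\varepsilon}\log\frac{\|\nabla f(x_0)\|}{\varepsilon}\right)\tag{1.3}$$
gradients. Kong [4] gave related parameter-free methods for composite problems. The first term in (1.3) is necessary for linear-span methods [5], and for all randomized methods when $l=L$ [6].

Outside this setting, progress has mainly concerned convex functions. Following [7], Pelleriti et al. [8] treated Hölder-smooth convex functions in $\ell_p$, and Yang and Yang [9] obtained parameter-free methods for smooth convex functions in $\ell_p$. For nonconvex functions satisfying (1.1) alone, the standard upper bound is $O(L^{1/\nu}\Delta\varepsilon^{-(1+\nu)/\nu})$; see [10]. Nonsmooth weakly convex functions [11] and functions with Lipschitz higher derivatives [12, 13] form different problem classes.

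Two obstacles stand in the way of extending (1.3). First, its proof makes $f$ convex by adding a quadratic. This is impossible in general if $\rho<1$. It also costs a power of the dimension if $p>2$, because a function that is 1-strongly convex for the $\ell_p$ norm varies by order at least $n^{1-2/p}$ on the unit ball. Second, the usual hard function [6] is a sum of $T$ coupled terms. Its Hölder constant grows like $T^{(1-\nu)/2}$ and its $\ell_p$ smoothness constant like $T^{1-2/p}$, so rescaling it does not give the bounds we need.

To state our results, let $q=\max\{2,p\}$ and define
$$\alpha=\frac{q}{1+(q+1)\nu},\qquad W(r)=\Big(\frac{Lr^\nu}{\varepsilon}\Big)^{\alpha},\qquad \hat r=\max\Big\{\Big(\frac\varepsilon l\Big)^{1/\rho},\Big(\frac\varepsilon L\Big)^{1/\nu}\Big\},$$
$$\mathcal N=W\Big(\frac\Delta\varepsilon\Big)+\frac{\Delta}{\varepsilon\hat r}\,W(\hat r).\tag{1.4}$$
Since $0<\nu\alpha<1$, the function $W(r)$ increases and $W(r)/r$ decreases. The second term is zero when $l=0$. Our contributions are as follows.

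First, we give a parameter-free method that uses $O(\mathcal N)$ gradients. It minimizes $f$ itself over shrinking balls and never convexifies it. The bound extends to constrained and composite problems.

Second, we prove that every randomized algorithm needs $\Omega(\mathcal N)$ queries in high dimension. The main new ingredient is a smooth binary counter whose curvature does not grow with its length. The following special cases are therefore tight.

| Setting | Complexity |
|---|---|
| $1<p\le2$, $\nu=\rho=1$, $l\le L$ | $\sqrt{L\Delta}/\varepsilon+\sqrt{Ll}\,\Delta/\varepsilon^2$ |
| $p>2$, $\nu=\rho=1$, $l\le L$ | $(L\Delta/\varepsilon^2)^{\frac p{p+2}}+L^{\frac p{p+2}}l^{\frac2{p+2}}\Delta/\varepsilon^2$ |
| $1<p\le2$, $\nu<\rho=1$, small $\varepsilon$ | $L^{\frac2{1+3\nu}}l^{\frac{1+\nu}{1+3\nu}}\Delta\,\varepsilon^{-\frac{4(1+\nu)}{1+3\nu}}$ |
| any $p$, only (1.1) assumed | $L^{1/\nu}\Delta\,\varepsilon^{-(1+\nu)/\nu}$ |

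Third, the method retains the convex guarantee of [1] and, with restarts, the strongly convex one. We include these for completeness and do not claim the convex rate as new.

### 1.1 Organization of the paper

Section 2 develops the method for a given radius. Section 3 selects the radius adaptively and proves the upper bounds. Section 4 treats constraints and composite terms. Section 5 proves the lower bound, and Section 6 concludes.

Throughout, $B(x,r)$ is the closed ball, and $e(x)$ is a unit vector with $\langle\nabla f(x),e(x)\rangle=\|\nabla f(x)\|_*$. The letters $C,c$ denote positive constants that may change between occurrences. They depend only on $\nu$, $\rho$ and the norm parameters $p,q,\kappa$, where $\kappa$ is defined next.

## 2 Minimizing the gradient with a given radius

The upper bounds need one property of the norm.

**Assumption 2.1.** For some $q\ge2$ and $\kappa\ge1$, the function $\phi=\|\cdot\|^q$ is differentiable and satisfies $\mathcal R_\phi(x,h)\ge\kappa^{-q}\|h\|^q$ for all $x,h$.

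For the $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, this holds with $q=\max\{2,p\}$ and $\kappa$ depending only on $p$ [22].

### 2.1 A level method on a ball

Our subroutine is the accelerated prox-level method of [14, 15] with one added test. Its rate on convex functions is that of Nemirovskii and Nesterov [16]. The tolerance of accelerated steps to some negative curvature goes back to [17], and testing convexity during a run is an idea of [12].

**Algorithm 2.1:** $y=\mathrm{BALL}(x,r,\delta)$.

Let $y$ be whichever of $x$ and $x-re(x)$ has the smaller value of $f$. Set $b=f(x)-r\|\nabla f(x)\|_*$. While $g:=f(y)-b>8\delta$, run the following phase. Return $y$ when this loop ends.

*Phase.* Set $v=b+g/2$, $y_0=y$ and $z_0=x$. For $k=1,2,\dots$:

1. Set $\tau_k=2/(k+1)$, $x_k=(1-\tau_k)y_{k-1}+\tau_kz_{k-1}$ and $\ell_k(z)=f(x_k)+\langle\nabla f(x_k),z-x_k\rangle$.
2. If $\ell_k(y_{k-1})>f(y_{k-1})+\tau_k\delta$, stop BALL and return $y$.
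3. Let
$$Z_k=\{z\in B(x,r):\ \ell_k(z)\le v,\ \langle\nabla\phi(z_{k-1}-x),z-z_{k-1}\rangle\ge0\}.$$
If $Z_k$ is empty, set $b=v$ and end the phase.
4. Let $z_k$ minimize $\phi(z-x)$ over $Z_k$, and set $y_k=(1-\tau_k)y_{k-1}+\tau_kz_k$.
5. If $f(y_k)\le v+g/4$, set $y=y_k$ and end the phase.

The procedure uses no curvature estimate. Step 2 keeps its cost bounded even when $f$ is far from convex on the ball.

**Proposition 2.1.** BALL returns $y\in B(x,r)$ after at most $1+C(Lr^{1+\nu}/\delta)^\alpha$ gradient evaluations. If $l(2r)^{1+\rho}\le\delta$, then
$$f(y)\le\min_{B(x,r)}f+9\delta .$$

*Proof.* All iterates lie in $B(x,r)$. Fix a phase, and let $d_k=\|z_k-z_{k-1}\|$. The last constraint in $Z_k$ and Assumption 2.1 give
$$\phi(z_k-x)\ge\phi(z_{k-1}-x)+\kappa^{-q}d_k^q .$$
Hence $\sum_kd_k^q\le(\kappa r)^q$.

Put $\xi_k=f(y_k)-v-\delta$. If iteration $k$ reaches Step 4, then (1.1) and Steps 2 and 3 give
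$$f(y_k)\le\ell_k(y_k)+L(\tau_kd_k)^{1+\nu}\le(1-\tau_k)f(y_{k-1})+\tau_k(v+\delta)+L(\tau_kd_k)^{1+\nu}.$$
That is, $\xi_k\le(1-\tau_k)\xi_{k-1}+L(\tau_kd_k)^{1+\nu}$. Multiplying by $k(k+1)$, summing and applying Hölder's inequality, we obtain
$$\xi_k\le4Lk^{-1-\nu}\sum_{i\le k}d_i^{1+\nu}\le4\kappa^2Lr^{1+\nu}k^{-1/\alpha},$$
where we used $1/\alpha=\nu+(1+\nu)/q$. Since $\delta<g/8$, Step 5 applies as soon as $\xi_k\le g/8$. The phase therefore has at most $\lceil(32\kappa^2Lr^{1+\nu}/g)^\alpha\rceil$ iterations.

Initially $g\le Lr^{1+\nu}$ by (1.1). Each completed phase replaces $g$ by at most $3g/4$, and every phase starts with $g>8\delta$. Summing a geometric series proves the cost bound.

Now assume $l(2r)^{1+\rho}\le\delta$. Since $\|y_{k-1}-x_k\|\le2\tau_kr$, condition (1.2) shows that Step 2 never stops the procedure. It remains to show that $\min_{B(x,r)}f\ge b-\delta$ at all times.

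This holds initially by (1.2). Within a phase, suppose that $u\in B(x,r)$ and $f(u)\le v-\delta$. Then $\ell_k(u)\le v$ for all $k$. By induction $u\in Z_k$: the last constraint is vacuous for $k=1$, and for $k>1$ it follows from the optimality of $z_{k-1}$ over $Z_{k-1}$. So $Z_k$ can be empty only if no such $u$ exists, which justifies the update $b=v$. ∎

### 2.2 A shrinking-ball method

Call $x$ *$(r,\theta)$-trapped* if $f(u)\ge f(x)-\theta r$ for every $u\in B(x,r)$. At a sufficiently small radius, this property bounds the gradient. We will halve the radius repeatedly while increasing $\theta$ only slightly. Shrinking a region that traps a stationary point is the idea behind the methods of [18, 19]; see also [20].

Set
$$\eta_s=\frac{\varepsilon}{72(s+1)^2},\qquad\theta_0=\frac\varepsilon4,\qquad\theta_{s+1}=\theta_s+9\eta_s .$$
Then $\theta_s<\varepsilon/2$ for all $s$.

**Algorithm 2.2:** $\mathrm{SWEEP}(x,r)$.

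Set $u_{-1}=x$. For $s=0,1,\dots$:

1. Set $r_s=2^{-s}r$ and $y=\mathrm{BALL}(u_{s-1},r_s,\eta_sr_s)$.
2. If $f(y)\le f(u_{s-1})-\theta_sr_s$, accept $y$ and set $u_s=y$. Otherwise set $u_s=u_{s-1}$.
3. If $s=0$ and $y$ was accepted, return DESCENT with $y$.
4. If $\|\nabla f(u_s)\|_*\le\varepsilon$, return FOUND with $u_s$.
5. If $f(u_s-r_se(u_s))\le f(u_s)-\varepsilon r_s/2$, return FAIL.

### 2.3 Convergence analysis

**Proposition 2.2.** SWEEP stops after at most $C(1+W(r))$ gradient evaluations. There is $c_1>0$, depending only on $\nu$ and $\rho$, such that it does not return FAIL when $r\le c_1\hat r$.

*Proof.* If $Lr_s^\nu\le\varepsilon/4$, then (1.1) shows that Step 4 or Step 5 applies. The number of stages is thus at most $C(1+\log_+(Lr^\nu/\varepsilon))\le C(1+W(r))$. By Proposition 2.1, stage $s$ costs at most
$$2+C\big((s+1)^22^{-s\nu}\big)^\alpha W(r).$$
Summing over the stages proves the first claim.

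For the second claim, we may replace $(l,\rho)$ by $(L,\nu)$ if necessary and assume $\hat r=(\varepsilon/l)^{1/\rho}$. For small enough $c_1$, the inequality $r\le c_1\hat r$ implies
$$288\,lr^\rho(s+1)^22^{-s\rho}\le\varepsilon\qquad\forall s\ge0 .$$
Hence $l(2r_s)^{1+\rho}\le\eta_sr_s$, and every call to BALL has error at most $9\eta_sr_s$.

Suppose that DESCENT is not returned. We show by induction that $u_s$ is $(r_s,\theta_{s+1})$-trapped. If $y$ is rejected, as it is for $s=0$, then
$$\min_{B(u_s,r_s)}f\ge f(y)-9\eta_sr_s>f(u_s)-\theta_{s+1}r_s .$$
If $y$ is accepted, then $s\ge1$ and $B(u_s,r_s)\subseteq B(u_{s-1},r_{s-1})$. The induction hypothesis gives
$$\min_{B(u_s,r_s)}f\ge f(u_{s-1})-2\theta_sr_s\ge f(u_s)-\theta_sr_s .$$
This completes the induction. Since $\theta_{s+1}<\varepsilon/2$, Step 5 never applies. ∎

## 3 Parameter-free algorithm for convex and nonconvex problems

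A FAIL outcome shows that the radius exceeds $c_1\hat r$, while a DESCENT outcome pays for trying a larger one. This leads to a trust-region rule.

**Algorithm 3.1.** The inputs are $x_0$ and $\varepsilon$. If $\|\nabla f(x_0)\|_*\le\varepsilon$, return $x_0$.

*Initialization.* Say that $r$ *passes* if
$$f(x_0-re(x_0))\le f(x_0)-r\|\nabla f(x_0)\|_*/2 .$$
By doubling or halving from $r=1$, find $r^{(1)}$ that passes while $2r^{(1)}$ does not. Set $x^{(1)}=x_0$.

For $t=1,2,\dots$, call $\mathrm{SWEEP}(x^{(t)},r^{(t)})$.

- On FOUND, return its point.
- On DESCENT with $y$, set $x^{(t+1)}=y$ and $r^{(t+1)}=4r^{(t)}$.
- On FAIL, set $x^{(t+1)}=x^{(t)}$ and $r^{(t+1)}=r^{(t)}/4$.

Every radius with $Lr^\nu\le\varepsilon/2$ passes, and no radius above $2\Delta/\varepsilon$ does. The initialization therefore terminates, uses only the gradient at $x_0$, and ensures
$$c(\varepsilon/L)^{1/\nu}\le r^{(1)}\le2\Delta/\varepsilon.\tag{3.1}$$

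**Theorem 3.1.** Suppose that Assumption 2.1, (1.1) and (1.2) hold, and that $\|\nabla f(x_0)\|_*>\varepsilon$. Algorithm 3.1 returns $\hat x$ with $\|\nabla f(\hat x)\|_*\le\varepsilon$ after at most $C\mathcal N$ gradient evaluations. If $f$ is convex and has a minimizer at distance $D$ from $x_0$, the count is also at most $C(LD^\nu/\varepsilon)^\alpha$.

*Proof.* A descent at radius $r$ lowers $f$ by at least $\varepsilon r/4$. Therefore
$$\sum_{t:\ \mathrm{DESCENT}}r^{(t)}\le4\Delta/\varepsilon.\tag{3.2}$$
All radii lie on the grid $r^{(1)}4^{\mathbb Z}$. By (3.1) and (3.2), they are at most $16\Delta/\varepsilon$. By Proposition 2.2, they are at least $\min\{r^{(1)},c_1\hat r/4\}\ge c(\varepsilon/L)^{1/\nu}$. Thus a sweep at radius $r$ costs at most $CW(r)$. By geometric summation, one sweep at every grid radius in this range costs at most $CW(\Delta/\varepsilon)$ in total.

Consider the descents first. At most one occurs at each radius $r\le c_1\hat r/4$, because returning to $r$ would require a failure at $4r\le c_1\hat r$. At larger radii we have $W(r)\le CrW(\hat r)/\hat r$. By (3.2), all descents together cost at most
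$$CW(\Delta/\varepsilon)+C\frac{\Delta}{\varepsilon\hat r}W(\hat r)=C\mathcal N .$$

Between two failures at radius $r$ there is a descent at radius $r/4$. Charge each failure, except the first at its radius, to such a descent. The same estimate then bounds the cost of the failures by $C\mathcal N$. The algorithm must therefore terminate, and its last sweep costs at most $CW(\Delta/\varepsilon)$.

If $f$ is convex, no sweep fails. Hence $r^{(t)}=4^{t-1}r^{(1)}$ and $\|x^{(t)}-x_0\|\le r^{(t)}/3$. Also $r^{(1)}\le2D$, since $r^{(1)}$ passes and $\Delta\le D\|\nabla f(x_0)\|_*$.

If the algorithm reaches a radius of at least $3D/2$, let $r^{(t)}\le6D$ be the first one. Then $B(x^{(t)},r^{(t)})$ contains a minimizer. If this sweep returns DESCENT, Proposition 2.1 gives $f(x^{(t+1)})-f^*\le\varepsilon r^{(t)}/8$. Another descent is then impossible, so the next sweep returns FOUND. All radii are at most $24D$, and the total cost is at most $CW(D)$. ∎

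We add three remarks. First, the theorem holds simultaneously for every admissible $(L,\nu,l,\rho)$, so the method obtains the best of the resulting bounds. Second, the number of function evaluations has the same order, apart from $O(1+|\log r^{(1)}|)$ values used in the initialization. The backtracking in [1] has a similar additive cost. Third, in the Euclidean case with $\nu=\rho=1$, the constant $C$ is absolute and the theorem gives (1.3) without its logarithm.

Restarting gives linear convergence under a growth condition.

**Corollary 3.1.** Let $\nu=\rho=1$ and $l\le L$. Suppose that $f(x)-f^*\le\|\nabla f(x)\|_*^2/(2\mu)$ for all $x$, as holds for $\mu$-strongly convex $f$. Run Algorithm 3.1 with targets $\varepsilon_k=2^{-k}\|\nabla f(x_0)\|_*$, $k\ge1$, starting each run from the previous output. Then any accuracy $\varepsilon<\|\nabla f(x_0)\|_*$ is reached within
$$C\left[\Big(\frac L\mu\Big)^\alpha+\frac{L^\alpha l^{1-\alpha}}{\mu}\right]\left\lceil\log_2\frac{\|\nabla f(x_0)\|_*}{\varepsilon}\right\rceil$$
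gradient evaluations, where $\alpha=q/(q+2)$.

*Proof.* Run $k$ starts with gradient norm at most $2\varepsilon_k$, and hence with gap at most $2\varepsilon_k^2/\mu$. Substitute this gap in (1.4) and sum over $k$. ∎

Alternating gradient evaluations between the direct run and the restarted run gives one method with all three guarantees. It needs no information about convexity or $\mu$.

## 4 Constraints and composite objectives

Let $\Phi=f+\psi$, where $f$ satisfies (1.1) and (1.2) and $\psi$ is a known proper closed convex function. Indicator functions of closed convex sets are included. Assume that $\Delta=\Phi(x_0)-\inf\Phi$ is finite. We measure stationarity by
$$\operatorname{res}(x)=\inf\{\|\nabla f(x)+\xi\|_*:\xi\in\partial\psi(x)\}.$$
Define a trial point
$$w(x,r)\in\arg\min_{w\in B(x,r)}\Big\{\langle\nabla f(x),w\rangle+\psi(w)+\tfrac{3\varepsilon}{4}\|w-x\|\Big\}.$$

In all three algorithms, replace values of $f$ by values of $\Phi$, and make the following changes.

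- In BALL, use $\ell_k(z)=f(x_k)+\langle\nabla f(x_k),z-x_k\rangle+\psi(z)$. Initialize $b$ as the minimum over $B(x,r)$ of the corresponding model at $x$, and use its minimizer in place of $x-re(x)$.
- In Steps 4 and 5 of SWEEP, let $w=w(u_s,r_s)$. Return FOUND with $w$ if $\operatorname{res}(w)\le\varepsilon$. Otherwise return FAIL if $\Phi(w)\le\Phi(u_s)-\varepsilon r_s/2$.
- In the initialization, let $r$ pass if $\Phi(w(x_0,r))\le\Phi(x_0)-\varepsilon r/2$. After finding $r^{(1)}$, return $w(x_0,2r^{(1)})$ if its residual is at most $\varepsilon$.

**Theorem 4.1.** Suppose that Assumption 2.1 holds and $\operatorname{res}(x_0)>\varepsilon$. The modified algorithm returns $\hat x$ with $\operatorname{res}(\hat x)\le\varepsilon$ after at most $C\mathcal N$ evaluations of $\nabla f$.

*Proof.* Suppose that $Lr^\nu\le\varepsilon/4$, and let $w=w(x,r)$. If $\|w-x\|<r$, the optimality condition gives $\operatorname{res}(w)\le3\varepsilon/4+Lr^\nu$. If $\|w-x\|=r$, comparison with $x$ gives $\Phi(w)\le\Phi(x)-3\varepsilon r/4+Lr^{1+\nu}$. Thus
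$$\operatorname{res}(w)\le\varepsilon\quad\text{or}\quad\Phi(w)\le\Phi(x)-\varepsilon r/2.\tag{4.1}$$

The graph of $\partial\psi$ is closed, so $\operatorname{res}>\varepsilon$ near $x_0$. By (4.1), all sufficiently small radii pass. No radius above $2\Delta/\varepsilon$ passes. If the initialization does not return a solution, (4.1) also gives $L(2r^{(1)})^\nu>\varepsilon/4$. Hence (3.1) holds.

The proof of Proposition 2.1 uses only that the models are closed and convex, together with the bounds on their errors. These errors are unchanged. In Proposition 2.2, (4.1) gives termination and the trapping argument applies to $\Phi$. The count in the proof of Theorem 3.1 now gives $C\mathcal N$. ∎

## 5 Lower complexity bounds

An oracle is *local* if its answer at $x$ is the same for any two functions that agree near $x$. It may return the value and all existing derivatives. We count an algorithm's output as a query.

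**Theorem 5.1.** Let $1<p<\infty$, $\nu,\rho\in(0,1]$ and $L,l,\varepsilon>0$. Suppose that $\Delta\ge C\varepsilon(\varepsilon/L)^{1/\nu}$. There is a dimension in which the following holds for the $\ell_p$ norm, and likewise for the Schatten-$p$ norm.

For every randomized algorithm with a local oracle, there is a function satisfying (1.1), (1.2) and $f(0)-f^*\le\Delta$ such that, with probability at least $1/2$, each of the first $c\mathcal N$ queries has $\|\nabla f\|_*>\varepsilon$.

Until the end of the proof, assume $p\ge2$ and put $p^*=p/(p-1)$. The construction forces the algorithm to solve $T$ convex problems in sequence, each of which takes $N$ queries. These problems are smoothed maxima in the manner of [21]. The use of a monotone chain with hidden coordinates follows [6]. Our counter selects the current problem while keeping all curvature bounds independent of $T$.

Fix a convex $C^\infty$ function $\sigma$ with $\sigma(t)=t_+$ for $|t|\ge1$. Then $0\le\sigma'\le1$ and $t_+\le\sigma(t)\le t_++1$. Write $\sigma_R(t)=R\sigma(t/R)$.

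### 5.1 A smooth binary counter

Let $T=2^K$ with $K\ge0$, and let $a=\min\{\nu,\rho\}/4$. For a constant $R\ge2$, to be fixed in Lemma 5.3, set $E_0=0$ and define for $k\ge1$
$$R_k=R\,2^{(1-a)k},\qquad E_k=2E_{k-1}+4R_k,\qquad G_k=3+E_{k-1}/R_k .$$
Since $E_k=4R2^k\sum_{i=1}^k2^{-ai}$, we have
$$E_k\le CR2^k,\qquad2^{ak}\le G_k\le C2^{ak}.\tag{5.1}$$
All constants in this subsection are independent of $R$. Define
$$\Gamma_k(t)=G_k(t-1)-R_k-\sigma_{R_k}\big(G_k(t-1-R_k)-R_k\big).$$
This function satisfies $0\le\Gamma_k'\le G_k$ and $\Gamma_k\le E_{k-1}+3R_k$, and it is constant for large $t$. Moreover,
$$\Gamma_k\le-R_k\ \text{ on }(-\infty,1],\qquad\Gamma_k'=G_k\ \text{ on }(-\infty,R_k+1],\qquad\Gamma_k\ge E_{k-1}+2R_k\ \text{ on }[R_k+1,\infty).\tag{5.2}$$

Consider the binary tree of dyadic subintervals of $\{1,\dots,T\}$. A node $I$ of level $k\ge1$ has $2^k$ elements, a left half $I'$ and a right half $I''$. Call $j(I)=\max I'$ its *gate*. Every $j<T$ is the gate of exactly one node, whose level we denote by $k(j)$.

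For $y\in\mathbb R^T$, define the leaf functions
$$P_j(y)=\sigma(y_j-2)-\sigma(y_j-2-R_{k(j)})\quad(j<T),\qquad P_T=0 .$$
For $j<T$, the function $P_j$ is nondecreasing with values in $[0,R_{k(j)}]$. It vanishes for $y_j\le1$ and has slope one for $3\le y_j\le R_{k(j)}+1$. At a node of level $k\ge1$, put
$$D_I=P_{I''}+\Gamma_k(y_{j(I)})-P_{I'},\qquad P_I=P_{I'}+\sigma_{R_k}(D_I),\qquad\omega_I=\sigma'(D_I/R_k).$$
Let $P$ be the function at the root. With $\mathbf e_j$ denoting the coordinate vectors,
$$\nabla P_I=(1-\omega_I)\nabla P_{I'}+\omega_I\big(\nabla P_{I''}+\Gamma_k'(y_{j(I)})\mathbf e_{j(I)}\big).\tag{5.3}$$

Give the root mass one, and distribute it by $\pi_{I'}=(1-\omega_I)\pi_I$ and $\pi_{I''}=\omega_I\pi_I$. The leaf masses $\pi(y)=(\pi_1,\dots,\pi_T)$ form a probability vector. By (5.3), the gate $j=j(I)$ of a node of level $k$ satisfies
$$\partial_jP=\pi_j\,\partial_jP_j+\pi_{I''}\Gamma_k'(y_j)\ge0.\tag{5.4}$$

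**Lemma 5.1.** We have $0\le P\le CRT$. Equip the argument $y$ with the $\ell_\infty$ norm and the values of $\pi$ with the $\ell_1$ norm. Then $\|D\pi\|\le C/R$, $\|D^2\pi\|\le C$, and
$$\|\nabla P(y)-\nabla P(\tilde y)\|_1\le C\|y-\tilde y\|_\infty^\gamma\qquad\text{for all }\gamma\in[4a,1].$$

*Proof.* We first show that every node of level $k$ satisfies
$$0\le P_I\le E_k+P_{\max I}.\tag{5.5}$$
This is clear at the leaves. At an internal node, induction gives $P_{I'}\le E_{k-1}+R_k$. Hence
$$P_{I'}\le P_I\le\max\{P_{I'},P_{I''}+\Gamma_k\}+R_k\le2E_{k-1}+4R_k+P_{\max I}.$$
This proves (5.5), and (5.1) gives the bound on $P$.

By (5.3), $\|\nabla P_I\|_1\le1+\sum_{i\le k}G_i\le C2^{ak}$. The same order of bound holds for $\nabla D_I$. Since $a\le1/4$, we have $2^{ak}/R_k\le2^{-k/2}/R$. Therefore
$$\|\nabla\omega_I\|_1\le C2^{-k/2}/R,\qquad|\Gamma_k''|\le C2^{ak-k/2}.\tag{5.6}$$

Let $H_k$ be the largest $\gamma$-Hölder constant of $\nabla P_I$ at level $k$. Then $H_0\le C$. For $t=\|y-\tilde y\|_\infty$, relations (5.3) and (5.6) give
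$$\|\nabla P_I(y)-\nabla P_I(\tilde y)\|_1\le H_{k-1}t^\gamma+C2^{ak}\min\{1,2^{-k/2}t\}\le(H_{k-1}+C2^{-ak})t^\gamma .$$
The coefficient of $H_{k-1}$ is one because (5.3) is a convex combination. Hence $H_k\le C$ for all $k$.

Taking $\gamma=1$ gives $\|\nabla^2D_I\|\le C$, and so $\|\nabla^2\omega_I\|\le C2^{-k/2}$. The leaf distribution obtained by starting with unit mass at $I$ obeys
$$\pi^I=\big((1-\omega_I)\pi^{I'},\ \omega_I\pi^{I''}\big).$$
By the product rule, the bound on its first derivative grows by at most $C2^{-k/2}/R$ at level $k$. The bound on its second derivative then grows by at most $C2^{-k/2}$. Both series converge. ∎

The next lemma says that wherever the counter is nearly stationary, it selects one unfinished leaf. Put $c_2=(2^a-1)/2<1/7$.

**Lemma 5.2.** If $y_T\le3$ and $\|\nabla P(y)\|_\infty<c_2$, then some $j$ satisfies $\pi_j(y)\ge1/2$ and $y_j\le3$.

*Proof.* Walk down from the root. At a node $I$ of level $k$, turn right if $y_{j(I)}>R_k+1$, and turn left otherwise.

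At a right turn, (5.2) and (5.5) give $D_I\ge R_k$. Thus $\omega_I=1$ and no mass is lost. At a left turn, (5.2) and (5.4) show that the lost mass $\pi_{I''}$ is at most $c_2/G_k\le c_22^{-ak}$. The total loss is at most $1/2$, so the leaf $j$ that we reach has $\pi_j\ge1/2$.

If $j=T$, we are done. Otherwise $j$ is the gate of the node at which we last turned left, so $y_j\le R_{k(j)}+1$. If $y_j\ge3$, then (5.4) gives $\partial_jP\ge1/2$, a contradiction. ∎

### 5.2 The hard function

Fix $N\ge1$ and let $m=NT$. Index $w\in\mathbb R^m$ by pairs $(j,i)$ with $j\le T$ and $i\le N$, in lexicographic order. Put
$$y_j=w_{j,N},\qquad b_i=N^{1/p}\ \ (i<N),\qquad b_N=1,\qquad\delta=\frac1{4N},\qquad\zeta=\frac1{4N^2}.$$
Define
$$M(z)=\max\Big\{\langle\lambda,z\rangle-\frac\delta2\|\lambda\|_{p^*}^2:\ \lambda\ge0,\ \sum_s\lambda_s\le1\Big\}.$$
We use the standard facts that $\frac12\|\cdot\|_{p^*}^2$ is $(p^*-1)$-strongly convex and $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth [22]. Thus $M$ is convex, nonnegative, 1-Lipschitz and $4(p-1)N$-smooth in $\ell_p$. Its gradient is the maximizer $\lambda$.

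On the feasible set, the partial derivatives of $\frac12\|\lambda\|_{p^*}^2$ lie in $[0,1]$. The optimality conditions therefore imply
$$\lambda_s>0\ \Longrightarrow\ z_s\ge\max\{0,\ \max_{s'}z_{s'}-\delta\},\qquad\max_sz_s>\delta\ \Longrightarrow\ \sum_s\lambda_s=1.\tag{5.7}$$

Now set
$$z_{j,i}(w)=16\pi_j(y)-3-\frac iN-b_iw_{j,i},\qquad Q(w)=\sigma\big(\|(-w-\zeta\mathbf 1)_+\|_p-2\big),$$
$$F(w)=-P(y)+M(z(w))+Q(w).$$

Suppose that $\varphi$ is constant on $(-\infty,1]$ and has bounded first and second derivatives. The smoothness of $\|\cdot\|_p^2$ shows that $\varphi(\|x\|_p)$ has a bounded Lipschitz gradient, with constants independent of the dimension. The gradient of $\varphi(\|x_+\|_p)$ is that gradient evaluated at $x_+$, so it has the same properties. In particular, this applies to the convex function $Q$.

**Lemma 5.3.** The constant $R$ can be fixed, independently of $N$ and $T$, so that the following hold.

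(a) We have $F(0)\le16$ and $F\ge-CT$.

(b) We have $\mathcal R_F(w,h)\ge-C\|h\|_p^{1+\rho}$ and $|\mathcal R_F(w,h)|\le CN^{1/\alpha}\|h\|_p^{1+\nu}$. If $T=1$, then $F$ is convex.

(c) If the last coordinate satisfies $w_m\le3$, then $\|\nabla F(w)\|_{p^*}\ge c_2/2$.

(d) For $1\le t\le m$, if $|w_s|<\zeta$ for all $s\ge t$, then $F(w)=F(w_1,\dots,w_t,0,\dots,0)$.

(e) For some $C'$ that may depend on $N$ and $T$, the function $F$ is $C'$-Lipschitz and $\langle\nabla F(w),w\rangle\ge-C'$ for all $w$.

*Proof.* Part (a) follows from Lemma 5.1, because $M,Q\ge0$, $Q(0)=0$ and $M(z(0))\le16$.

For (b), let $u=z(w+h)-z(w)$ and $\lambda=\nabla M(z(w))$. Lemma 5.1 gives $\|u\|_p\le CN^{1/p}\|h\|_p$. Regarding $\pi_j$ as a function of $w$, we have
$$\mathcal R_{M\circ z}(w,h)=\mathcal R_M(z(w),u)+16\sum_{j,i}\lambda_{j,i}\mathcal R_{\pi_j}(w,h).$$
The first term is nonnegative and at most
$$C\min\{\|u\|_p,N\|u\|_p^2\}\le CN^\nu\|u\|_p^{1+\nu}\le CN^{1/\alpha}\|h\|_p^{1+\nu}.$$
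The second term and $\mathcal R_Q$ have absolute value at most $C\min\{\|h\|_p,\|h\|_p^2\}$. Together with $\mathcal R_P$, they are therefore bounded by $C\|h\|_p^{1+\gamma}$ for both $\gamma=\nu$ and $\gamma=\rho$. If $T=1$, then $P=0$ and $\pi_1=1$, so $F$ is convex.

For (c), write
$$-\nabla F=\nabla P+(b_i\lambda_{j,i})_{j,i}+(-\nabla Q)-16\sum_{j,i}\lambda_{j,i}\nabla\pi_j.\tag{5.8}$$
The last term has norm at most $C/R$. Fix $R$ so that this is at most $c_2/2$. The other three vectors are coordinatewise nonnegative, so it suffices to show that one of them has norm at least $c_2$.

If $\|(-w-\zeta\mathbf 1)_+\|_p\ge3$, then $\|\nabla Q\|_{p^*}=1$. We may thus assume that $\|(-w-\zeta\mathbf 1)_+\|_p<3$ and $\|\nabla P\|_\infty<c_2$. Lemma 5.2 gives an index $j$ with $z_{j,N}\ge8-4-3=1$. By (5.7), the entries of $\lambda$ sum to one.

At most 16 blocks have $\pi_j\ge1/16$, and each block has $\sum_ib_i^{-p}\le2$. In any other block, $\lambda_{j,i}>0$ forces $z_{j,i}\ge0$ and hence $b_iw_{j,i}\le-2$. This gives $-w_{j,i}-\zeta\ge1/b_i$. It follows that
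$$\sum_{(j,i):\lambda_{j,i}>0}b_i^{-p}\le32+3^p\le7^p .$$
Hölder's inequality yields $1=\sum\lambda_{j,i}\le7\|(b_i\lambda_{j,i})\|_{p^*}$, which proves (c).

For (d), let $t$ correspond to $(j,i)$. On the stated set, $|y_{j'}|<1$ for all $j'\ge j$, so these leaf functions vanish. By induction on the level and (5.2), every node whose gate is at least $j$ has $P_{I''}=0$, $\omega_I=0$ and $P_I=P_{I'}$. Thus $P$ and $\pi$ do not depend on $y_j,\dots,y_T$ there, and $\pi_{j'}=0$ for $j'>j$.

All entries of $z$ in later blocks are consequently negative. For $i'>i$,
$$z_{j,i'}\le z_{j,i}-1/N+2N^{1/p}\zeta<z_{j,i}-\delta .$$
By (5.7), $\lambda_s=0$ for $s>t$. Also $\partial_sQ=0$ for $s\ge t$. Hence $\partial_sF=0$ for $s>t$ throughout this convex set, which proves (d).

For (e), all terms of (5.8) are bounded. The derivatives of $P$ and $\pi$ with respect to $y_j$ vanish when $|y_j|$ exceeds a constant depending on $T$. Indeed, the leaf function is then constant. At the node with gate $j$, either $\Gamma_k$ is constant or, by (5.5), $D_I<-R_k$. These terms therefore contribute a bounded amount to $\langle\nabla F(w),w\rangle$.

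By (5.7), $-b_iw_{j,i}\ge-16$ on the support of $\lambda$. Finally, convexity gives $\langle\nabla Q(w),w\rangle\ge Q(w)-Q(0)\ge0$. ∎

### 5.3 Proof of Theorem 5.1

**Embedding.** Let $S:\{1,\dots,m\}\to\{1,\dots,n\}$ be injective, and put $F_S(x)=F(x_{S(1)},\dots,x_{S(m)})$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,3]$ and zero on $[4,\infty)$. For $A\ge1$, let $\chi_A(x)=\chi(\|x\|_p/A)$.

Below, $C'$ may depend on $N$ and $T$, but not on $A$, $n$ or $S$. By Lemma 5.3(e), the product $\chi_AF_S$ is $C'$-Lipschitz. Let $\Lambda$ exceed this constant by one, and define
$$f_S(x)=\chi_A(x)F_S(x)+\Lambda A\,\sigma(\|x\|_p/A-2).$$
Then $f_S(0)-\inf f_S\le CT$. We claim that
$$|\mathcal R_{f_S}(x,h)-\chi_A(x)\mathcal R_{F_S}(x,h)|\le C'\min\{\|h\|_p,\|h\|_p^2/A\}.\tag{5.9}$$
For $\|h\|_p\ge A$, this follows from the Lipschitz bounds. For $\|h\|_p<A$, use the identity
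$$\mathcal R_{\chi_AF_S}=\chi_A(x)\mathcal R_{F_S}+F_S(x)\mathcal R_{\chi_A}+\big(\chi_A(x+h)-\chi_A(x)\big)\big(F_S(x+h)-F_S(x)\big).$$
Here $|\mathcal R_{\chi_A}|\le C\|h\|_p^2/A^2$. This remainder vanishes unless $\|x\|_p\le5A$, in which case $|F_S(x)|\le C'A$. The last product and the remainder of the added radial term are both bounded by $C'\|h\|_p^2/A$. This proves (5.9).

The right side of (5.9) is at most $C'A^{-\gamma}\|h\|_p^{1+\gamma}$ for $\gamma\in\{\nu,\rho\}$. For large $A$, the function $f_S$ therefore satisfies both inequalities of Lemma 5.3(b). If $T=1$, its lower curvature constant can be made arbitrarily small. Its gradient is $\nu$-Hölder with constant $CN^{1/\alpha}$, as one sees by taking $\|h\|=\|y-x\|$ in the identity
$$\langle\nabla f(y)-\nabla f(x),h\rangle=\mathcal R_f(x,y+h-x)-\mathcal R_f(x,y-x)-\mathcal R_f(y,h).$$

**Gradient bound.** If $\|x\|_p\ge3A$, the choice of $\Lambda$ gives $\|\nabla f_S(x)\|_{p^*}\ge1$. Suppose instead that $\|x\|_p<3A$ and $x_{S(m)}\le3$. For $\|x\|_p\le A$, Lemma 5.3(c) applies directly. Otherwise,
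$$\nabla f_S(x)=\nabla F_S(x)+\vartheta J,\qquad\vartheta\ge0,\quad\|J\|_{p^*}=1,\quad\langle J,x\rangle=\|x\|_p .$$
Parts (c) and (e) of the lemma give, for large $A$,
$$\|\nabla f_S(x)\|_{p^*}\ge\max\{c_2/2-\vartheta,\ \vartheta-C'/A\}\ge c_2/5.\tag{5.10}$$
So the bound $c_2/5$ holds whenever $\|x\|_p\ge3A$ or $x_{S(m)}\le3$.

**Hiding the coordinates.** Choose $S$ uniformly at random and fix the algorithm's random seed. Define $f_S^t$ as $f_S$, but with the arguments of $F$ after the $t$-th set to zero. Consider the auxiliary run whose $t$-th query $\tilde x^t$ is answered using $f_S^t$. Then $\tilde x^t$ depends only on $S(1),\dots,S(t-1)$.

Call query $t$ *bad* if $\|\tilde x^t\|_p\le4A$ and $|\tilde x^t_{S(s)}|\ge\zeta$ for some $s\ge t$. A vector of norm at most $4A$ has at most $(4A/\zeta)^p$ coordinates of that size. The probability of a bad query among the first $m$ is thus at most
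$$m^2(4A/\zeta)^p/(n-m),$$
which is below $1/2$ for large $n$.

If no query is bad, then $f_S$ and $f_S^t$ agree near $\tilde x^t$ for every $t\le m$. This follows from Lemma 5.3(d), or from the cutoff when $\|\tilde x^t\|_p>4A$. The true run then coincides with the auxiliary run, and its first $m$ queries all have gradient norm at least $c_2/5$. Averaging over the seed and $S$ gives a fixed $S$ for which this has probability at least $1/2$.

**Other norms.** For $1<p<2$, use the construction for $p=2$, which has the same $\alpha$. By Dvoretzky's theorem [23], for large $n'$ there is a linear map $U:\mathbb R^n\to\mathbb R^{n'}$ with
$$\tfrac12\|g\|_2\le\|Ug\|_{p^*}\le\|g\|_2 .$$
Then $\|U^\top x\|_2\le\|x\|_p$. Composing with $U^\top$ preserves the gap bound, the curvature bounds and the query lower bound, and it at most halves gradient norms.

For Schatten-$p$ norms, compose the $\ell_p$ instance with the map that extracts the diagonal of a matrix. This map is a contraction, and its adjoint is an isometry between the dual norms. In every case we obtain gradient norms of at least $c_2/10$.

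**Scaling.** Replace the resulting function $\tilde f$ by $f(x)=(20\varepsilon/c_2)\,r\tilde f(x/r)$. With probability at least $1/2$, the first $NT$ queries have gradient norm greater than $\varepsilon$. For a constant $C_3\ge1$, the function belongs to the required class provided that
$$C_3\varepsilon rT\le\Delta,\qquad C_3\varepsilon r^{-\nu}N^{1/\alpha}\le L,\qquad C_3\varepsilon r^{-\rho}\le l .$$
For $T=1$, the last condition can be dropped by enlarging $A$. Take $N=\lfloor(Lr^\nu/(C_3\varepsilon))^\alpha\rfloor$, and put $\bar r=C_3^{1/\min\{\nu,\rho\}}\hat r$.

If $\Delta\ge C_3\varepsilon\bar r$, choose $r=\bar r$ and let $T$ be the largest power of two not exceeding $\Delta/(C_3\varepsilon r)$. All three conditions hold, $N\ge1$, and
$$NT\ge c\,\frac{\Delta}{\varepsilon\hat r}W(\hat r)\ge c\,\mathcal N .$$
The last step uses $\hat r\le\Delta/\varepsilon$ and the monotonicity of $W(r)/r$.

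Otherwise choose $T=1$ and $r=\Delta/(C_3\varepsilon)$. The hypothesis on $\Delta$ gives $N\ge1$. Since now $\hat r\ge c\Delta/\varepsilon$, we have $N\ge cW(\Delta/\varepsilon)\ge c\,\mathcal N$. ∎

## 6 Concluding remarks

Theorems 3.1 and 5.1 identify (1.4) as the dimension-free complexity of gradient minimization under upper and lower Hölder curvature in $\ell_p$ and Schatten-$p$ norms. Knowing the parameters, randomizing, or querying higher derivatives can reduce the worst-case count only by a constant factor.

Several questions remain. First, our constants depend on $p$, $\nu$ and $\rho$, and the endpoints $p\in\{1,\infty\}$ and $\nu=0$ are not covered. Second, the lower bound uses a very large dimension, and we do not know how far it can be reduced. Third, we count oracle calls only. Each level step solves a projection problem with two linear cuts, and with a general composite term this may be more expensive than a proximal step.
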